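\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\QQ{{\mathbb Q}}
\def\sT{{\sf T}}
\def\normal{{\sf N}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\tr{{\rm tr}}
\def\He{{\rm He}}
\def\op{{\rm op}}
\def\Adv{{\rm Adv}}
\def\one{{\bf 1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Price of an Unknown Link in Gaussian Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the direction $\theta\in\R^d$ of a Gaussian single-index model whose label takes $K\le d$ values and whose link is unknown. For a known link of generative exponent $k\ge2$, efficient algorithms use order $d^{k/2}$ samples. Link-agnostic algorithms reach the same order, with a factor that depends on the link. We determine the worst case of this factor. A polynomial-time estimator weakly recovers $\theta$ from $O(\sqrt K d^{k/2})$ samples, uniformly over all links of a given signal strength $\lambda$, and a low-degree lower bound matches this up to logarithms. Without a limit on computation, $O(d)$ samples suffice. More precisely, for methods of degree $m$ we locate the threshold at
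\[
\frac{m}{e\lambda^2}\Big(\frac{ed}{km}\Big)^{k/2}\max\Big\{1,\sqrt{\frac{eK}{m}}\Big\}.
\]
For $m$ between a power of $\log d$ and a small power of $d$, the leading constant is exact unless $m\asymp K$, where our bounds differ by a factor smaller than two. For $k=2$, keeping the sharp threshold of the optimal spectral method takes time $d^{O(1)}e^{O(K)}$ and requires degree $\Omega(K)$. The estimators replace the unknown label preprocessing by an isotropic tensor that acts on $m$ labels at once.
\end{abstract}

\section{Introduction}

In a Gaussian single-index model, one observes $n$ independent pairs
\begin{equation}\label{eq:model}
a_i\sim\normal(0,I_d),\qquad y_i\sim p(\,\cdot\mid\<a_i,\theta\>),\qquad i\in\{1,\dots,n\},
\end{equation}
and seeks the unit vector $\theta$. The conditional law $p$ is the \emph{link}. We take the labels in a set of size $K$, which may grow with $d$. This covers classification with many classes, quantized measurements, and the sliced responses of inverse regression \cite{Li91}. It also covers many binary tasks that share one feature, by making the task identifier part of the label. A unit vector $\hat\theta$ achieves \emph{weak recovery} if $\E\<\hat\theta,\theta\>^2$ stays bounded away from zero as $d\to\infty$.

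For a known link, the sample size is governed by the numbers
\begin{equation}\label{eq:lambda}
\lambda_l^2=\E\big\{\E\{h_l(\<a,\theta\>)\mid y\}^2\big\},
\end{equation}
where $h_l$ is the normalized Hermite polynomial. The first $k\ge1$ with $\lambda_k>0$ is the \emph{generative exponent}. For $k\ge2$, order $d^{k/2}$ samples suffice in polynomial time, and low-degree and statistical query lower bounds match the exponent \cite{DPLB24}. For $k=2$ the constant is known as well. Spectral methods have been analyzed exactly \cite{LL20}, and the best of them achieves weak recovery when $n/d$ exceeds $1/(2\lambda_2^2)$ \cite{MM19}. That method preprocesses the labels with a function computed from the link.

The point of the single-index model, however, is that the link is not known. The design of sample-efficient spectral estimators in this case is posed as an open problem in \cite{ZJVM23}. For each \emph{fixed} link, the order $d^{k/2}$ can be reached without knowing it, by a kernel U-statistic \cite{DLB25} or by a random preprocessing \cite{CWL25}; see also \cite{DIKZ25} for an algorithm that uses $d^{O(k)}$ samples. The cost of not knowing the link then sits in the constant. With $K$ equally likely labels, the concentration bound of \cite{DLB25}, applied to the kernel $\one\{y=y'\}$, asks for order $Kd^{k/2}+K^2d$ samples. A random preprocessing keeps a fraction of order $1/K$ of $\lambda_k^2$, so it also loses a factor $K$. Trying all preprocessing functions takes time exponential in $K$. The lower bounds of \cite{DPLB24,DLB25} hold for a known link and do not see $K$. This leaves the following question:
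\begin{center}
\emph{How many more samples does an efficient algorithm need when it does not know the link?}
\end{center}

We answer it for every $k\ge2$ and every $K\le d$, with hardness understood in the low-degree model. Suppose that $\lambda_k\ge\lambda$, and set
\begin{equation}\label{eq:nstar}
\bar n(m)=\frac{m}{e\lambda^2}\Big(\frac{ed}{km}\Big)^{k/2},\qquad
n_*(m)=\bar n(m)\,\max\Big\{1,\sqrt{\frac{eK}{m}}\Big\}.
\end{equation}
For even $m\le d^{1/30}$, we construct an estimator that runs in time $d^{O(m)}$ and achieves weak recovery from $O(n_*(m))$ samples, whatever the link (Theorem \ref{th:main}). For $m$ at least a power of $\log d$, and $m\ll K$ or $m\gg K$, already $(1+\eps)n_*(m)$ samples suffice (Theorems \ref{th:main} and \ref{th:sharp}). Conversely, with $(1-\eps)n_*(m)$ samples, tests of degree $m$ fail to detect that the labels depend on the covariates, even if the link is known up to a permutation of the labels (Theorem \ref{th:lower}).

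Thus, in polynomial time, the price of an unknown link is $\sqrt K$ up to logarithms. The price is computational, since $O(d)$ samples suffice statistically (Proposition \ref{prop:it}). In particular, a statistical-computational gap opens at generative exponent two, where a known link can be learned efficiently from $O(d)$ samples. For $k\ge3$, the trade-off between samples and time with its exact constant is, to our knowledge, new even for a known link.

Our estimator is a sum over self-avoiding paths evaluated by color coding \cite{AYZ95}, in the manner of \cite{HS17,DHS20}. We also use Gaussian cloning \cite{BBH18}, and the lower bound is a computation of the kind surveyed in \cite{KWB19}. Trade-offs between signal strength and subexponential time are known for tensor PCA \cite{WEM19,KX25,Li25}, and trade-offs within polynomial time for single-index models appear in \cite{JKMS25}. The new ingredient is the weight given to a path. A known link would supply the tensor power of one preprocessing vector. We use an isotropic tensor instead, and show that the whole effect is to multiply the noise variance per sample by an explicit number (Lemma \ref{lem:holder}).

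Section \ref{sec:prel} fixes the setting and Section \ref{sec:main} states the results. The two estimators are analyzed in Sections \ref{sec:proof1} and \ref{sec:proof2}. The shorter proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and Definitions}

We write $[n]=\{1,\dots,n\}$ and $(n)_L=n(n-1)\cdots(n-L+1)$. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and $\|\cdot\|_F$, $\|\cdot\|_\op$ are the Frobenius and operator norms. The monic Hermite polynomials are $\He_l$, and $h_l=\He_l/\sqrt{l!}$. We use $0^0=1$.

For $x$ uniform on the unit sphere of $\R^N$ and $m$ even, define
\begin{equation}\label{eq:tau}
\tau_{N,m}=(\E\,x_1^m)^{-1/m}=\Big(\frac{N(N+2)\cdots(N+m-2)}{(m-1)!!}\Big)^{1/m}.
\end{equation}
This number is non-increasing in $m$, and $\tau_{N,2}=\sqrt N$. The next lemma is proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:tau}
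We have $\sqrt{N/m}\le\tau_{N,m}\le\min\big\{\sqrt{e(N+m)/m},\ e^{2\sqrt{N/m}}\big\}$. Hence the ratio $\tau_{K,m}/\max\{1,\sqrt{eK/m}\}$ is at most $\sqrt{1+e}<2$, and it is at most $1+o(1)$ if $m/K\to0$ or $m/K\to\infty$.
\end{lemma}

\subsection{Single-Index Model}

Let $(a,y)$ follow \eqref{eq:model} with $y\in[K]$. Put $G=\<a,\theta\>$, $\pi_j=\PP(y=j)$ and $\zeta_j=\E\{h_k(G)\mid y=j\}$, with $\zeta_j=0$ if $\pi_j=0$. Then $\lambda_k^2=\sum_j\pi_j\zeta_j^2$. We work under two assumptions.

\textbf{(A1)} The integer $k\ge2$ and the number $\lambda\in(0,1]$ are fixed, and $\lambda_k\ge\lambda$.

\textbf{(A2)} We have $2\le K\le d$, and $m$ is an even integer with $2\le m\le d^{1/30}$.

The link is otherwise arbitrary and may change with $d$. The class probabilities are unknown and may be very unequal, and $\lambda_1,\dots,\lambda_{k-1}$ need not vanish. The exponent $1/30$ has not been optimized. Constants, including those in $O(\cdot)$, depend only on $k$, $\lambda$ and a fixed $\eps\in(0,1)$. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $\theta$ and the link. Running times count operations on real numbers.

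\subsection{Low-Degree Tests}

A function of the sample has \emph{degree at most $m$} if it is a sum of functions that each depend on at most $m$ of the pairs $(a_i,y_i)$. This is the samplewise degree of \cite{BBHLS21}. The class contains every polynomial of degree $m$ in the covariates and the label indicators. For two laws $\PP,\QQ$ of the sample, let
\[
\Adv_m=\sup\big\{\E_\PP F\;:\;F\text{ has degree at most }m,\ \E_\QQ F^2\le1\big\}.
\]
The bound $\Adv_m=O(1)$ is the standard evidence that no test running in time exponential in $m$, up to logarithmic factors in the exponent, has vanishing error. The bound $\Adv_m=1+o(1)$ is evidence that no such test beats guessing \cite{KWB19}.

\section{Main Results}\label{sec:main}

\subsection{Estimation without the Link}

The estimators below are randomized. They are given $k,\lambda,\eps,K,m$ and nothing else about the link.

\begin{theorem}[Link-agnostic recovery]\label{th:main}
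Assume \textbf{(A1)}-\textbf{(A2)}, and let $C_k=k^{3k/2}/(4\,k!)$, so that $C_2=1$. There are a constant $\gamma_0>0$ and an estimator $\hat\theta$ such that, for all large $d$,
\[
n\ge(1+\eps)\,C_k\,\tau_{K,m}\,\bar n(m)\qquad\Longrightarrow\qquad\E\<\hat\theta,\theta\>^2\ge\gamma_0 .
\]
The running time is $d^{O(1)}e^{O(m)}\binom{K+m}{m}\binom{d+m}{m}^{k-2}$.
\end{theorem}

For larger $m$, the factor $C_k$ can be removed and the error vanishes.

\begin{theorem}[Exact constant for $k\ge3$]\label{th:sharp}
Assume \textbf{(A1)}-\textbf{(A2)}, $k\ge3$ and $m\ge(\log d)^{A_k}$, where $A_k$ is large enough in terms of $k$. There is an estimator $\hat\theta$ with running time $d^{O(m)}$ such that
\[
n\ge(1+\eps)\,\tau_{K,m}\,\bar n(m)\qquad\Longrightarrow\qquad\E\<\hat\theta,\theta\>^2=1-o(1).
\]
\end{theorem}

\subsection{A Matching Lower Bound}

Fix $f:\R\to[-1,1]$ whose Hermite coefficients $f_l=\E\{f(G)h_l(G)\}$ satisfy $f_0=\dots=f_{k-1}=0$ and $f_k=\lambda$. Such an $f$ exists whenever $\lambda$ is below a constant depending on $k$: take a multiple of $e^{g^2/2}\one\{|g|\le1\}$ times the Legendre polynomial of degree $k$. Let $K'=2\lfloor K/2\rfloor$. For $\sigma\in\{\pm1\}^{K'}$ with $\sum_j\sigma_j=0$, define
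\begin{equation}\label{eq:hard}
p_\sigma(j\mid g)=\frac{1+\sigma_jf(g)}{K'},\qquad j\in[K'].
\end{equation}
These links differ only by a permutation of the labels. Each has generative exponent $k$ and $\lambda_k=\lambda$. Under $\PP$, we draw $\theta$ and $\sigma$ independently and uniformly, and then sample from \eqref{eq:model}. Under $\QQ$, the labels are uniform on $[K']$ and independent of the covariates.

\begin{theorem}[Lower bound]\label{th:lower}
Let $k\ge2$, $K\ge2$ and $m=o(d)$. If $n\le(1-\eps)n_*(m)$, then $\Adv_m=O(1)$. If, in addition, $m\to\infty$ and either $k\ge3$ or $K\to\infty$, then $\Adv_m=1+o(1)$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The obstruction is not statistical, as the next result shows (see Appendix \ref{app:aux}).

\begin{proposition}[Unbounded computation]\label{prop:it}
Assume \textbf{(A1)} and $K\le d$. There is an estimator that does not use the link and achieves $\<\hat\theta,\theta\>^2\ge1-\eps$ with probability $1-o(1)$ from $O(d)$ samples.
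\end{proposition}

\subsection{Two Special Cases}

\begin{corollary}[Polynomial time]
Assume \textbf{(A1)} and $2\le K\le d$. Weak recovery is possible in polynomial time from $O(\sqrt K d^{k/2})$ samples. For the links \eqref{eq:hard} and every $A>0$, there is $B$ such that $n\le\sqrt Kd^{k/2}/(\log d)^B$ implies $\Adv_m=1+o(1)$ for $m\le(\log d)^A$.
\end{corollary}

\begin{proof}
Take $m=2$ in Theorem \ref{th:main}. For the second claim, $n=o(n_*(m))$ when $B$ is large, and we apply the bound \eqref{eq:advbound} from the proof of Theorem \ref{th:lower}.
\end{proof}

\begin{corollary}[Keeping the spectral threshold]
Assume \textbf{(A1)} with $k=2$, and let $K=o(d^{1/30})$. Weak recovery is possible from $(1+\eps)d/(2\lambda^2)$ samples in time $d^{O(1)}e^{O(K)}$, which is polynomial for $K=O(\log d)$. For the links \eqref{eq:hard}, if $n=O(d)$ and $m=o(K)$, then $\Adv_m=1+o(1)$.
\end{corollary}

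\begin{proof}
Here $\bar n(m)=d/(2\lambda^2)$. Apply Theorem \ref{th:main} with $\eps/2$ in place of $\eps$ and with $m$ a large even multiple of $K$, and use Lemma \ref{lem:tau}. In the second claim $n=o(n_*(m))$, so \eqref{eq:advbound} applies again.
\end{proof}

\begin{remark}[In which sense do the bounds match?]\label{rmk:match}
Each estimator rounds a matrix-valued statistic. Given the auxiliary randomness and an estimate of the class frequencies, this statistic has degree $m+O(\log d)$. So, for $(\log d)^{A_k}\le m\le d^{1/30}$ with $A_k>1$, the upper and lower bounds concern the same degree up to a factor $1+o(1)$. By Lemma \ref{lem:tau}, the sample sizes agree if $m\ll K$ or $m\gg K$, and they differ by a factor below two otherwise. Moreover, weak recovery from $n$ samples gives a test of $\QQ$ against $\PP$ from $n+o(d)$ samples, with vanishing size and non-vanishing power (Appendix \ref{app:aux}). Theorem \ref{th:lower} is unconditional as a statement about low-degree tests. As a statement about all algorithms, it is evidence and not a proof.
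\end{remark}

\begin{remark}[What if the labels are real numbers?]
Theorems \ref{th:main} and \ref{th:sharp} apply after the labels are sliced into $K$ bins, with $\lambda_k$ computed for the sliced label. Refining the slices can only increase $\lambda_k$, and any $K=o(m)$ slices come at no cost to leading order.
\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof1}

\subsection{Proof Sketch}

We turn each observation into a feature vector $\psi_i$ and a symmetric matrix $H_i$ with $\E\{\psi_i\otimes H_i\}=c\otimes\theta\theta^\sT$. For $k=2$, $\psi_i$ is a rescaled indicator of the label, $H_i=a_ia_i^\sT-I$, and $c$ encodes the unknown preprocessing. If $\bar c=c/\|c\|$ were known, we would average the products $\prod_{p\le L}\<\bar c,\psi_{i_p}\>H_{i_p}$ over distinct indices. This is a power method with repeated samples removed, and it succeeds when $n\|c\|^2>d$.

We replace $\bar c^{\otimes L}$ by a tensor $W$ that does not depend on $c$ and still satisfies $\<W,\bar c^{\otimes L}\>=1$. The mean is then unchanged. In the second moment, two paths that share $s$ samples see $W$ contracted with $\bar c$ in the other $L-s$ positions. We show that this contraction has squared norm at most $\tau^s$, where
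\begin{equation}\label{eq:tautot}
\tau=\tau_{K,m}\,\tau_{d,m}^{k-2}.
\end{equation}
The condition for success therefore becomes $n\|c\|^2>\tau d$.

\subsection{Features}\label{sec:features}

By discarding observations, we assume here and in Section \ref{sec:proof2} that $n$ is the smallest integer allowed by the theorem.

\emph{Class weights.} Let $\eta>0$ be a small constant. We compute the empirical frequencies $\hat\pi_j$ of $n_0=\lceil K\log^2d\rceil$ observations, which are then set aside. Lemma \ref{lem:tau} gives $n=\Omega(d\sqrt{K/m})$, so $n_0=o(n)$. Put $\omega_j=(1-\eta)/\max\{\hat\pi_j,\eta/K\}$. By Bernstein's inequality, with probability $1-o(1)$ we have $|\hat\pi_j-\pi_j|\le\eta\max\{\pi_j,\eta/K\}$ for all $j$. We condition on such an outcome from now on. Then
\begin{equation}\label{eq:omega}
\omega_j\pi_j\le1,\qquad\omega_j\le K/\eta,\qquad\omega_j\pi_j\ge1-2\eta\ \text{ whenever }\pi_j\ge\eta/K.
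\end{equation}
Let $c_0=(\sqrt{\omega_j}\,\pi_j\zeta_j)_{j\le K}$ and $\bar c_0=c_0/\|c_0\|$. The classes with $\pi_j<\eta/K$ have total mass at most $\eta$, so they contribute at most $(\eta\,\E h_k(G)^4)^{1/2}$ to $\lambda_k^2$. We can thus fix $\eta$ so that
\begin{equation}\label{eq:c0}
\|c_0\|^2\ge\lambda^2/(1+\eps/8).
\end{equation}
Let $\beta=(\log d)^{k+1}$. Let $F$ be a fixed polynomial of degree at most $2k$ in a fixed number of standard Gaussian variables, which may depend on $y$ in any way. For large $d$,
\begin{equation}\label{eq:beta}
\omega_j\,\E\{|F|\one\{y=j\}\}\le\frac\beta2+\frac K\eta\,\E\{|F|\one\{|F|>\beta/2\}\}\le\beta,
\end{equation}
because the last expectation decays faster than any power of $d$.

\emph{Cloning.} Apply a fixed orthogonal $(k-1)\times(k-1)$ matrix to the list formed by $a$ and $k-2$ fresh standard Gaussian vectors. This gives independent $\normal(0,I_d)$ vectors $b,b_1,\dots,b_{k-2}$ with $a=\sqrt{2/k}\,b+k^{-1/2}\sum_rb_r$. For $k=2$ we simply have $b=a$. With $e_1,\dots,e_K$ the standard basis of $\R^K$, set
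\[
H=bb^\sT-I,\qquad\psi=\sqrt{\omega_y}\;e_y\otimes b_1\otimes\cdots\otimes b_{k-2}.
\]
Write $g=\<b,\theta\>$, $g_r=\<b_r,\theta\>$ and $\Pi=I-\theta\theta^\sT$. The vectors $\Pi b,\Pi b_1,\dots,\Pi b_{k-2}$ are independent of each other and of $(y,g,g_1,\dots,g_{k-2})$. The Hermite generating function gives $\E\{(g^2-1)\prod_rg_r\mid G\}=2k^{-k/2}\He_k(G)$. Hence
\begin{equation}\label{eq:mean}
\E\{\psi\otimes H\}=c\otimes\theta\theta^\sT,\qquad c=\sqrt\kappa\;c_0\otimes\theta^{\otimes(k-2)},\qquad\kappa=4\,k!/k^k .
\end{equation}
Averaging over $\Pi b$ also gives
\begin{equation}\label{eq:second}
\begin{split}
\E\{H_{\mu\nu}H_{\mu'\nu'}\mid g,\psi\}={}&\Pi_{\mu\mu'}\Pi_{\nu\nu'}+\Pi_{\mu\nu'}\Pi_{\nu\mu'}\\
&+g^2\big(\Pi_{\mu\mu'}\theta_\nu\theta_{\nu'}+\Pi_{\mu\nu'}\theta_\nu\theta_{\mu'}+\Pi_{\nu\mu'}\theta_\mu\theta_{\nu'}+\Pi_{\nu\nu'}\theta_\mu\theta_{\mu'}\big)\\
&+(g^2-1)^2\,\theta_\mu\theta_\nu\theta_{\mu'}\theta_{\nu'} .
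\end{split}
\end{equation}
Accordingly, let $(w_0,w_1,w_2)=(1,g^2,(g^2-1)^2)$ and $\Sigma_t=\E\{w_t\,\psi\psi^\sT\}\succeq0$. Averaging $b_rb_r^\sT$ over $\Pi b_r$ yields $I+(g_r^2-1)\theta\theta^\sT$. Therefore
\begin{equation}\label{eq:Sigma}
\Sigma_t=\sum_{J\subseteq[k-2]}D_{t,J}\otimes B_J,\qquad
D_{t,J}={\rm diag}\Big(\omega_j\,\E\Big\{\one\{y=j\}\,w_t\prod_{r\in J}(g_r^2-1)\Big\}\Big),
\end{equation}
where $B_J$ has the factor $\theta\theta^\sT$ in the positions $r\in J$ and $I$ in the others. We abbreviate $D_t=D_{t,\emptyset}\succeq0$. By \eqref{eq:omega} and \eqref{eq:beta}, $D_0\preceq I$ and $\|D_{t,J}\|_\op\le\beta$.

\subsection{An Isotropic Substitute for the Preprocessing}

Let $X=x\otimes z_1\otimes\cdots\otimes z_{k-2}$, where $x\in\R^K$ and $z_r\in\R^d$ are independent uniform unit vectors, and let $X'$ be an independent copy. Since $\bar c=c/\|c\|$ is a product of unit vectors,
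\begin{equation}\label{eq:samelaw}
\E\<X,\bar c\>^m=\E\<X,X'\>^m=\tau^{-m}.
\end{equation}
For $L$ a multiple of $m$, define
\[
W=\big(\tau^m\,\E X^{\otimes m}\big)^{\otimes L/m}.
\]
By \eqref{eq:samelaw}, $\<W,\bar c^{\otimes L}\>=1$. For $S\subseteq[L]$, let $W_S$ be the contraction of $W$ with $\bar c$ in all positions outside $S$.

For a matrix $D$ on the feature space, define the seminorm $\tn D=\tau\,(\E\<X,DX'\>^m)^{1/m}$. By independence, on a tensor product of matrices it is the product of the analogous seminorms of the factors. For a single factor, rotation invariance gives $\tn D\le\|D\|_\op$, and $\tn{\theta\theta^\sT}=1/\tau_{d,m}\le\sqrt{m/d}$. Thus \eqref{eq:Sigma} implies
\begin{equation}\label{eq:tn}
\tn{D_0\otimes I}\le1,\qquad\tn{D_t\otimes I}\le\beta,\qquad\tn{\Sigma_t-D_t\otimes I}\le\gamma:=2^k\beta\sqrt{m/d}.
\end{equation}

\begin{lemma}\label{lem:holder}
Let $S\subseteq[L]$ and $s=|S|$.
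\begin{enumerate}
\item For any matrices $(E_p)_{p\in S}$, we have $\big|\<W_S,(\bigotimes_{p\in S}E_p)W_S\>\big|\le\tau^s\prod_{p\in S}\tn{E_p}$.
\item Suppose that $L\le2d^{1/30}$, that $E_p=\Sigma_1$ for at most two positions, and that $E_p=\Sigma_0$ for the others. Then $\<W_S,(\bigotimes_{p\in S}E_p)W_S\>=O(\tau^s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sides of the first claim factor over the blocks of length $m$, so let $L=m$. H\"older's inequality, the independence of $X$ and $X'$, and \eqref{eq:samelaw} bound the left side by
\begin{equation}\label{eq:holder}
\tau^{2m}\,\E\Big\{\prod_{p\in S}|\<X,E_pX'\>|\cdot|\<X,\bar c\>\<X',\bar c\>|^{m-s}\Big\}
\le\tau^{2m}\prod_{p\in S}\frac{\tn{E_p}}{\tau}\cdot\tau^{-2(m-s)}=\tau^s\prod_{p\in S}\tn{E_p}.
\end{equation}

For the second claim, replace each $\Sigma_t$ by $D_t\otimes I$. By multilinearity, the first claim and \eqref{eq:tn}, the value changes by at most $\tau^s\beta^2((1+\gamma)^L-1)=o(\tau^s)$. Next, we have
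\[
D_0\preceq I,\qquad 2D_1\preceq I+D_1^2,\qquad 2D_1\otimes D_1\preceq D_1^2\otimes I+I\otimes D_1^2 .
\]
As $\|W_S\|^2\le\tau^s$, it remains to treat $D_1^2\otimes I$ in one position and the identity in all the others.

In that case the value is $\tr(\varrho D_1^2)$, where the $K\times K$ matrix $\varrho\succeq0$ is a partial trace of $W_SW_S^\sT$, so $\tr\varrho\le\tau^s$. The tensor $W_S$ is unchanged if an orthogonal map of $\R^K$ that fixes $\bar c_0$ is applied in every position. Hence $\varrho$ is a nonnegative combination of $\bar c_0\bar c_0^\sT$ and $I-\bar c_0\bar c_0^\sT$, and
\[
\tr(\varrho D_1^2)\le\tau^s\max\Big\{\<\bar c_0,D_1^2\bar c_0\>,\ \frac{\tr D_1^2}{K-1}\Big\}.
\]
The $j$-th entry of $D_1$ is $\omega_j\pi_j\E\{g^2\mid y=j\}$. By \eqref{eq:omega} and Jensen's inequality, $\tr D_1^2\le3K/\eta$ and
\[
\<c_0,D_1^2c_0\>\le\E\big\{\zeta_y^2\,\E\{g^2\mid y\}^2\big\}\le\big(\E h_k(G)^4\;\E g^8\big)^{1/2}.
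\]
Together with \eqref{eq:c0}, this shows that the maximum is $O(1)$.
\end{proof}

\subsection{The Estimator}

Let $q=(1+\eps/2)^{-1}$, and let $L$ be the smallest multiple of $m$ with $q^L\le d^{-2}$. Then $L\le m+O(\log d)\le2d^{1/30}$ for large $d$. Let $n_1=n-n_0$. Lemma \ref{lem:tau} gives $\tau d/(\kappa\lambda^2)\le(1+o(1))C_k\tau_{K,m}\bar n(m)$. So, by \eqref{eq:c0}, for large $d$,
\begin{equation}\label{eq:q}
\frac{\tau d}{(n_1-L)\|c\|^2}\le q .
\end{equation}

Draw $N=\lceil e^L\rceil$ independent uniform colorings $[n_1]\to[L]$. For a tuple $i=(i_1,\dots,i_L)$ of distinct indices, let $\chi(i)$ be the fraction of colorings that give it $L$ distinct colors, divided by $L!/L^L$. Since $L!/L^L\ge e^{-L}$, we have $\E\chi(i)=1$ and $\E\chi(i)^2\le2$. Define
\begin{equation}\label{eq:P}
P=\frac1{(n_1)_L}\sum_{i_1,\dots,i_L\ {\rm distinct}}\chi(i)\,\<W,\psi_{i_1}\otimes\cdots\otimes\psi_{i_L}\>\,H_{i_1}\cdots H_{i_L}.
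\end{equation}
By \eqref{eq:mean}, $\E P=\|c\|^L\theta\theta^\sT$. The main estimate is the following.

\begin{lemma}\label{lem:second}
We have $\E\|P\|_F^2=O(\|c\|^{2L})$.
\end{lemma}

We deduce the theorem now and prove the lemma in the next subsection.

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
Pick a column of $P$ with probability proportional to its squared norm, and normalize it to obtain $\hat\theta$. If $P=0$, output any unit vector and read the ratios below as zero. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:round}
\E\<\hat\theta,\theta\>^2\ge\E\frac{\|P^\sT\theta\|^2}{\|P\|_F^2}\ge\E\frac{(\theta^\sT P\theta)^2}{\|P\|_F^2}\ge\frac{(\E\,\theta^\sT P\theta)^2}{\E\|P\|_F^2}.
\end{equation}
Lemma \ref{lem:second} bounds the right side below by a positive constant.

To compute $P$, fix a coloring. On each block of $m$ positions, the weight in \eqref{eq:P} is $\tau^m\,\E_X\prod_p\<X,\psi_{i_p}\>$. For each set of colors, store the sum of the partial products over the tuples that use each of these colors once. Completed blocks are integrated, and the current block is kept as a matrix-valued polynomial in $(x,z_1,\dots,z_{k-2})$. This polynomial has at most $\binom{K+m}m\binom{d+m}m^{k-2}$ monomials. Appending a sample multiplies it by $\<X,\psi_i\>H_i$, and the moments of the sphere are explicit. There are $2^L$ sets of colors and $N$ colorings, which gives the stated running time.
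\end{proof}

\subsection{Proof of Lemma \ref{lem:second}}\label{sec:diagrams}

Expanding $\|P\|_F^2$ gives a sum, over two tuples $i$ and $i'$, of weighted traces
\[
\tr\big(H_{i_1}\cdots H_{i_L}H_{i'_L}\cdots H_{i'_1}\big).
\]
Arrange the positions $1,\dots,L$ of the first path and $L',\dots,1'$ of the second on a cycle. Each position has two \emph{ports}, one for each matrix index, and the $2L$ \emph{edges} of the cycle join adjacent ports. The edges $\{1,1'\}$ and $\{L,L'\}$ are \emph{outer}, and the others are \emph{inner}. The samples common to $i$ and $i'$ define a partial matching between the positions of the two paths. Let $s$ be its size.

We take the expectation sample by sample. By \eqref{eq:mean}, an unmatched position puts $\theta$ on both of its ports. For a matched pair we choose one of the seven terms of \eqref{eq:second}. Each factor $\Pi$ is a \emph{bridge} from a port of the first path to a port of the second, and each remaining port carries $\theta$. The pair has \emph{type} $t\in\{0,1,2\}$ if it has $2-t$ bridges, and it then contributes $\Sigma_t$ on the feature space.

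Edges and bridges form open strands and closed \emph{loops}. A loop contributes $\tr\,\Pi=d-1$. An open strand contributes $1$ if it has no bridge, and $0$ otherwise, because $\Pi\theta=0$. A \emph{diagram} is a matching together with a choice of terms in which every bridge lies on a loop.

The length of a loop is its number of edges, which equals its number of bridges. A loop is \emph{long} if its length is at least three. Let $\ell$ be the number of loops, $\ell_1$ the number of loops of length one, and $t_1,t_2$ the numbers of pairs of types $1$ and $2$. The \emph{defect} of the diagram is
\[
\Delta=t_1+2t_2+\sum_{\rm long\ loops}({\rm length}-2).
\]
A diagram is \emph{principal} if, for some $s_1,s_2\ge0$ with $s_1+s_2<L$, it has the following form. It matches $p$ with $p'$ on the first $s_1$ and the last $s_2$ positions, and nowhere else. Its bridges join corresponding ports. The innermost pair of each nonempty run has type $1$, with its bridge on the outer side, and all other pairs have type $0$. Such a diagram is determined by $(s_1,s_2)$ and has $\ell=s$.

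\begin{lemma}\label{lem:diagrams}
The following statements hold.
\begin{enumerate}
\item Every diagram has $\ell_1\le2$ and $2(\ell-s)=\ell_1-\Delta$.
\item If $s<L$, then $\Delta\ge\ell_1$, with equality only for principal diagrams.
\item At most $(100L^3)^{1+3\Delta/2}$ diagrams have defect $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A bridge joins the two paths, so only an outer edge can form a loop of length one. The lengths of the loops add up to the number of bridges, $2s-t_1-2t_2$. They also add up to $2\ell-\ell_1+\sum_{\rm long}({\rm length}-2)$. This proves the first claim.

Let $s<L$, so that each path has an unmatched position. The edges that lie on loops then form disjoint arcs of the cycle, and no arc contains both outer edges. The endpoints of the arcs are the $2t_1$ positions of type $1$, so there are $t_1$ arcs. Hence $\Delta\ge t_1\ge\ell_1$.

In case of equality, there is no pair of type $2$, no loop is long, and every arc contains a loop of length one. Suppose that $\{1,1'\}$ is such a loop. Then $1$ is matched with $1'$ and their outer ports are bridged. If this pair has type $0$, its other two ports are bridged too. The edges $\{1,2\}$ and $\{1',2'\}$ then lie on one loop, which must have length two. So $2$ is matched with $2'$ and their outward ports are bridged. This continues until a pair of type $1$ ends the arc. The same holds at $\{L,L'\}$. Every matched position lies on an arc, so the diagram is principal.

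For the third claim, join the positions $p$ and $p+1$ of the first path if the edge between them lies on a loop of length two. This splits the matched positions of that path into intervals, which we call chains. The other edge of such a loop is an inner edge of the second path. So each chain is matched monotonically with an interval, and the bridges at the edges inside the chain are determined. A chain is thus described by its endpoints, the partner of its first position, an orientation, and the terms chosen at its two ends. This leaves at most $98L^3$ possibilities.

Each chain has two extreme ports. Such a port carries $\theta$, or lies on an outer edge, or lies on a long loop. Among the matched positions of the first path, the numbers of ports of these three kinds are at most $t_1+2t_2$, $2$, and $3\sum_{\rm long}({\rm length}-2)$. So there are at most $1+3\Delta/2$ chains, and the claim follows.
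\end{proof}

We can now bound the second moment. A matching of size $s$ arises from $(n_1)_{2L-s}$ pairs of tuples, and $(n_1)_{2L-s}/(n_1)_L^2\le(n_1-L)^{-s}$. Also, $0\le\E\chi(i)\chi(i')\le2$. Let $S$ and $S'$ be the matched positions of the two paths. The weights contribute $\|c\|^{2(L-s)}\Lambda$, where
\[
\Lambda=\Big\<W_S,\Big(\bigotimes_{\rm pairs}\Sigma_{\rm type}\Big)W_{S'}\Big\>
\]
and the factors of $W_{S'}$ are ordered according to the matching. By \eqref{eq:q},
\begin{equation}\label{eq:sum}
\frac{\E\|P\|_F^2}{\|c\|^{2L}}\le2\sum_{\rm diagrams}q^s\,d^{\,\ell-s}\,\frac{|\Lambda|}{\tau^s}.
\end{equation}
The operator in $\Lambda$ is positive semidefinite. The Cauchy--Schwarz inequality, Lemma \ref{lem:holder}(1) and \eqref{eq:tn} therefore give $|\Lambda|/\tau^s\le(1+\gamma)^L\beta^{t_1+t_2}\le2\beta^\Delta$. We split the sum in \eqref{eq:sum} into three parts.

\emph{Principal diagrams.} By Lemma \ref{lem:holder}(2), they contribute $O\big(\sum_{s_1,s_2\ge0}q^{s_1+s_2}\big)=O(1)$.

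\emph{Other diagrams with $s<L$.} By Lemma \ref{lem:diagrams}, $\Delta-\ell_1$ is even and positive. Hence $\Delta\ge\ell_1+2\ge2\ell_1$, so that $\ell-s\le-\Delta/4$ and $1+3\Delta/2\le2\Delta$. Since $L^6=O(d^{1/5})$, the contribution is at most
\[
2\sum_{\Delta\ge2}\big((100L^3)^2\,\beta\,d^{-1/4}\big)^\Delta=o(1).
\]

\emph{Diagrams with $s=L$.} Here $\ell-s\le1-\Delta/2$ and $q^s\le d^{-2}$. The contribution is at most
\[
\frac{200L^3}{d}\sum_{\Delta\ge0}\big((100L^3)^{3/2}\,\beta\,d^{-1/2}\big)^\Delta=o(1).
\]
This proves Lemma \ref{lem:second}. \qed

\section{Proof of Theorem \ref{th:sharp}}\label{sec:proof2}

The estimator \eqref{eq:P} loses a constant for each cloned sample. We now take $m$ samples without cloning, and attach to them a path of length $O(\log d)$ that extracts the direction. The loss on this short path will be negligible.

\subsection{The Estimator}

Keep the weights $\omega_j$ of Section \ref{sec:features}, and let now $L=2\lceil\log d\rceil$. Form $L$ small batches of size $n_2=\lfloor n/L^2\rfloor$, and a main batch with the remaining $n_1=(1-o(1))n$ observations. For unit vectors $x\in\R^K$ and $z\in\R^d$, put $\xi_i=\sqrt{\omega_{y_i}}\,x_{y_i}h_k(\<a_i,z\>)$ and
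\[
U=\binom{n_1}{m}^{-1}\sum_{|T|=m}\ \prod_{i\in T}\xi_i,\qquad
M_l=\frac1{n_2}\sum_{i\in{\rm batch}\ l}\<\psi_i,x\otimes z^{\otimes(k-2)}\>H_i ,
\]
where $T$ ranges over subsets of the main batch. With $x,z$ independent and uniform, define
\[
\tilde P=\E_{x,z}\{U\,M_1\cdots M_L\}.
\]
The integrand is a polynomial of degree $O(m)$ in at most $2d$ variables, so $\tilde P$ can be computed in time $d^{O(m)}$.

Write $u=\<z,\theta\>$ and $Q=km+(k-2)L$. Given $(x,z)$, we have $\E\xi_i=\<x,c_0\>u^k$ and $\E M_l=\sqrt\kappa\<x,c_0\>u^{k-2}\theta\theta^\sT$. Therefore
\[
\E\tilde P=Z\theta\theta^\sT,\qquad Z=\kappa^{L/2}\big(\|c_0\|/\tau_{K,m+L}\big)^{m+L}\,\E u^Q>0 .
\]
We round $\tilde P$ as before. By \eqref{eq:round}, it suffices to prove that $\E\|\tilde P\|_F^2\le(1+o(1))Z^2$.

\subsection{The Second Moment}

Let $(x',z')$ be an independent copy of $(x,z)$. Primes denote quantities evaluated at this copy, and $\rho=\<z,z'\>$. Given both copies,
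\[
\E\{UU'\}=\sum_{s=0}^mp_s\,(\E\xi\xi')^s(\E\xi\,\E\xi')^{m-s},\qquad p_s\le\binom ms^2\frac{s!}{(n_1-m)^s},
\]
where $p_s$ is the probability that two uniform $m$-subsets of the main batch share $s$ elements. The product formula for Hermite polynomials gives
\[
\E\{h_k(\<a,z\>)h_k(\<a,z'\>)\mid G\}=\sum_{r=0}^k\binom kr\rho^{k-r}(uu')^r\,\frac{\He_{2r}(G)}{r!}.
\]
Put $V=|\rho|+\beta|uu'|$. By \eqref{eq:omega} and \eqref{eq:beta}, $\E\xi\xi'=\<x,Dx'\>$ for a matrix $D$ that depends only on $(z,z')$ and satisfies $\|D\|_\op\le V^k$.

We expand $\E\,\tr(M_1\cdots M_LM_L'\cdots M_1')$ in the diagrams of Section \ref{sec:diagrams}. Now $p$ can only be matched with $p'$, so at most $(7L)^j$ diagrams have $j$ pairs. The fraction of pairs of tuples that realize a given matching of size $j$ is at most $n_2^{-j}$. By Lemma \ref{lem:diagrams}, such a diagram has at most $j+\one\{j=L\}$ loops. By \eqref{eq:Sigma}, each pair contributes a factor $\<x,Dx'\>$, where again $D$ depends only on $(z,z')$, and $\|D\|_\op\le\beta V^{k-2}$.

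Let $T_{s,j}$ be the contribution of the indices $(s,j)$ to $\E\|\tilde P\|_F^2/Z^2$. Clearly $T_{0,0}\le1$. For the other terms, we integrate over $(x,x')$ by the inequality \eqref{eq:holder} in $\R^K$, with $m+L$ in place of $m$. Using $\tau_{K,m+L}\le\tau_{K,m}$, we obtain
\begin{equation}\label{eq:Tsj}
|T_{s,j}|\le p_s\Big(\frac{\tau_{K,m}}{\|c_0\|^2}\Big)^s\Big(\frac{7L\beta d\,\tau_{K,m}}{\kappa\|c_0\|^2n_2}\Big)^jd^{\one\{j=L\}}\;\Gamma,
\qquad\Gamma=\frac{\E\{V^A|uu'|^{Q-A}\}}{(\E u^Q)^2},
\end{equation}
where $A=ks+(k-2)j\ge1$.

Let us bound $\Gamma$. We have $|\rho|\le|uu'|+|\rho_\perp|$, where $\rho_\perp$ is the cosine of the angle between $\Pi z$ and $\Pi z'$. This cosine is independent of $(u,u')$. Minkowski's inequality yields
\[
\Gamma^{1/A}\le\Gamma_0^{1/A}+2\beta,\qquad\Gamma_0=\E|\rho_\perp|^A\,\Big(\frac{\E|u|^{Q-A}}{\E u^Q}\Big)^2 .
\]
Since $Q=o(\sqrt d)$, Stirling's formula shows that $\E|u|^r$ and $\E|\rho_\perp|^r$ are within constant factors of $(r/(ed))^{r/2}$, uniformly for $0\le r\le Q$. So $\Gamma_0$ is within constant factors of
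\[
\Phi(A,Q)=(edA)^{A/2}\,(Q-A)^{Q-A}\,Q^{-Q}.
\]
In particular, $\Gamma_0^{1/A}=\Omega(\sqrt d/Q)$. As $\beta Q^2=o(\sqrt d)$, we conclude that $\Gamma=O(\Phi(A,Q))$.

\emph{Small overlaps.} Let $s\le\log^3d$ and $(s,j)\ne(0,0)$. Then $A=O(\log^3d)$. We use
\[
\Phi(A,Q)\le\Big(\frac{edA}{m^2}\Big)^{A/2},\qquad p_s\le\Big(\frac{m^2}{n_1-m}\Big)^s,\qquad
\frac{n\|c_0\|^2}{\tau_{K,m}}=\Omega\big(m(d/m)^{k/2}\big).
\]
In \eqref{eq:Tsj}, each unit of $s$ then costs $O(m(A/m)^{k/2})$, and each unit of $j$ costs $O(L^3\beta(A/m)^{(k-2)/2})$. Since $k\ge3$, both costs are at most $1/\log d$ if $A_k$ is large enough. These terms add up to $O(1/\log d+d(\log d)^{-L})=o(1)$.

\emph{Large overlaps.} Let $s>\log^3d$ and $\alpha=s/m$. The factors of \eqref{eq:Tsj} with exponents $j$ and $\one\{j=L\}$ are at most $d^{O(L)}$. The integers $A$, $Q-A$ and $Q$ differ from $ks$, $k(m-s)$ and $km$ by at most $kL$. Hence
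\[
\Phi(A,Q)\le d^{O(L)}\,\Phi(ks,km)=d^{O(L)}\Big(\frac{ed}{km}\Big)^{ks/2}\alpha^{ks/2}(1-\alpha)^{k(m-s)} .
\]
On the other hand, the bounds $\binom ms\le\alpha^{-s}(1-\alpha)^{-(m-s)}$ and $s!\le e\sqrt s\,(s/e)^s$ give
\[
\binom ms^2s!\le e\sqrt s\,\Big(\frac me\Big)^s\alpha^{-s}(1-\alpha)^{-2(m-s)} .
\]
In the product of the last two displays, $\alpha$ and $1-\alpha$ have nonnegative exponents. By \eqref{eq:nstar}, \eqref{eq:c0} and the hypothesis on $n$,
\[
|T_{s,j}|\le d^{O(L)}\Big(\frac{\lambda^2\,\tau_{K,m}\,\bar n(m)}{\|c_0\|^2(n_1-m)}\Big)^s\le e^{O(\log^2d)}(1+\eps/2)^{-s}.
\]
These terms also add up to $o(1)$, and the theorem follows. \qed

{\small
\begin{thebibliography}{BBH{$^+$}21}

\bibitem[AYZ95]{AYZ95} N. Alon, R. Yuster, and U. Zwick, \emph{Color-coding}, Journal of the ACM \textbf{42} (1995), 844--856.

\bibitem[BBH18]{BBH18} M. Brennan, G. Bresler, and W. Huleihel, \emph{Reducibility and computational lower bounds for problems with planted sparse structure}, COLT, 2018.

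\bibitem[BBH{$^+$}21]{BBHLS21} M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, \emph{Statistical query algorithms and low-degree tests are almost equivalent}, COLT, 2021.

\bibitem[CWL{$^+$}25]{CWL25} S. Chen, B. Wu, M. Lu, Z. Yang, and T. Wang, \emph{Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model}, ICLR, 2025; arXiv:2606.15219.

\bibitem[DHS20]{DHS20} J. Ding, S. B. Hopkins, and D. Steurer, \emph{Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks}, NeurIPS, 2020.

\bibitem[DIKZ25]{DIKZ25} I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis, \emph{Robust learning of multi-index models via iterative subspace approximation}, 2025.

\bibitem[DLB25]{DLB25} A. Damian, J. D. Lee, and J. Bruna, \emph{The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models}, arXiv:2506.05500, 2025.

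\bibitem[DPLB24]{DPLB24} A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, \emph{Computational-statistical gaps in Gaussian single-index models}, COLT, 2024.

\bibitem[HS17]{HS17} S. B. Hopkins and D. Steurer, \emph{Efficient Bayesian estimation from few samples: Community detection and related problems}, FOCS, 2017.

\bibitem[JKMS25]{JKMS25} N. Joshi, H. Koubbi, T. Misiakiewicz, and N. Srebro, \emph{Learning single-index models via harmonic decomposition}, arXiv:2506.09887, 2025.

\bibitem[KWB19]{KWB19} D. Kunisky, A. S. Wein, and A. S. Bandeira, \emph{Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio}, arXiv:1907.11636, 2019.

\bibitem[KX25]{KX25} P. K. Kothari and J. Xu, \emph{Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices}, preprint, 2025.

\bibitem[Li91]{Li91} K.-C. Li, \emph{Sliced inverse regression for dimension reduction}, Journal of the American Statistical Association \textbf{86} (1991), 316--327.

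\bibitem[Li25]{Li25} Z. Li, \emph{A smooth computational transition in tensor PCA}, preprint, 2025.

\bibitem[LL20]{LL20} Y. M. Lu and G. Li, \emph{Phase transitions of spectral initialization for high-dimensional non-convex estimation}, Information and Inference \textbf{9} (2020), 507--541.

\bibitem[MM19]{MM19} M. Mondelli and A. Montanari, \emph{Fundamental limits of weak recovery with applications to phase retrieval}, Foundations of Computational Mathematics \textbf{19} (2019), 703--773.

\bibitem[Ser74]{Ser74} R. J. Serfling, \emph{Probability inequalities for the sum in sampling without replacement}, Annals of Statistics \textbf{2} (1974), 39--48.

\bibitem[WEM19]{WEM19} A. S. Wein, A. El Alaoui, and C. Moore, \emph{The Kikuchi hierarchy and tensor PCA}, FOCS, 2019.

\bibitem[ZJVM23]{ZJVM23} Y. Zhang, H. C. Ji, R. Venkataramanan, and M. Mondelli, \emph{Spectral estimators for structured generalized linear models via approximate message passing}, arXiv:2308.14507, 2023.

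\end{thebibliography}}

\appendix

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

The likelihood ratio is $\E_{\theta,\sigma}\prod_i\big(1+\sigma_{y_i}f(\<a_i,\theta\>)\big)$, and each variable $\sigma_{y_i}f(\<a_i,\theta\>)$ is centered under $\QQ$. The projection of this ratio onto the functions of degree at most $m$ keeps the products of at most $m$ such variables, and its norm is $\Adv_m$. Hence
\begin{equation}\label{eq:adv}
\Adv_m^2=1+\sum_{s=1}^m\binom ns\,\E R^s\;\E\varphi(\rho)^s,\qquad\varphi(\rho)=\sum_{l\ge k}f_l^2\rho^l,
\end{equation}
where $R=\<\sigma,\sigma'\>/K'$ and $\rho=\<\theta,\theta'\>$ for two independent draws from the prior.

If $\E e^{tY}\le e^{vt^2/2}$ for all real $t$, then
\begin{equation}\label{eq:subg}
\E|Y|^r\le2\,(rv/e)^{r/2}.
\end{equation}
This follows from $|Y|^r\le(r/(et))^r(e^{tY}+e^{-tY})$ with $t=\sqrt{r/v}$. By \eqref{eq:tau}, $\rho$ satisfies the hypothesis with $v=1/d$. Since $|\varphi(\rho)|\le\lambda^2|\rho|^k+|\rho|^{k+1}$ and $m=o(d)$, Minkowski's inequality gives, uniformly in $s\le m$,
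\[
\E|\varphi(\rho)|^s\le2\Big((1+o(1))\,\lambda^2\Big(\frac{ks}{ed}\Big)^{k/2}\Big)^s .
\]

Given $\sigma$, the variable $K'R/2$ is the sum of $K'/2$ signs drawn without replacement from $K'$ balanced signs. By \cite{Ser74}, the centered sum of $r$ draws without replacement from $N$ numbers in $[-1,1]$ satisfies the hypothesis of \eqref{eq:subg} with $v=r(1-(r-1)/N)$. So $R$ satisfies it with $v=(K'+2)/K'^2$, and $1/v\ge K-3$. Using also $|R|\le1$, we get
\[
\E|R|^s\le2\max\Big\{1,\frac{e(K-3)}s\Big\}^{-s/2}\le120\max\Big\{1,\frac{eK}s\Big\}^{-s/2}.
\]
In the last step, the two maxima differ by a factor at most $1+3e/s$, and $(1+3e/s)^{s/2}<60$.

Inserting these bounds and $\binom ns\le(en/s)^s$ in \eqref{eq:adv} yields
\begin{equation}\label{eq:advbound}
\Adv_m^2\le1+240\sum_{s=1}^m\Big((1+o(1))\frac{n}{n_*(s)}\Big)^s .
\end{equation}
Since $k\ge2$, the function $n_*(s)$ is non-increasing. So the $s$-th term of the sum is at most $(1-\eps/2)^s$ for large $d$, which proves the first claim. Under the additional hypotheses, $n_*(m)/n_*(s)\to0$ for each fixed $s$. The second claim follows by dominated convergence. \qed

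\section{Auxiliary Proofs}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:tau}]
The numerator in \eqref{eq:tau} lies between $N^{m/2}$ and $(N+m)^{m/2}$. We have $(m-1)!!\le m^{m/2}$. By concavity, $\log(2i+1)\ge\frac12\int_{2i}^{2i+2}\log t\,{\rm d}t$, so $(m-1)!!\ge(m/e)^{m/2}$. This gives the lower bound and the first upper bound. For the second, $\log(1+t)\le\sqrt t$ yields
\[
m\log\tau_{N,m}=\sum_{i=0}^{m/2-1}\log\Big(1+\frac{N-1}{2i+1}\Big)\le\sum_{r=1}^m\sqrt{\frac Nr}\le2\sqrt{Nm}.
\]
The statements about the ratio follow from the two upper bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:it}]
For $T\in\{\pm1\}^K$ and a unit vector $z$, the variable $T_y\,h_k(\<a,z\>)$ has variance at most one and mean $\<z,\theta\>^k\,\E\{T_y\zeta_y\}$. The maximum of this mean over $T$ is $|\<z,\theta\>|^k\,\E|\zeta_y|$. By the H\"older and Jensen inequalities, $\E|\zeta_y|\ge\lambda^3/(\E h_k(G)^4)^{1/2}$.

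Let $z$ range over an $\eta$-net of the sphere, for a small constant $\eta$. As $K\le d$, there are $e^{O(d)}$ pairs $(T,z)$. Split the sample into $Cd$ groups, with $C$ a large constant, and estimate each mean by the median of the group averages. By Chebyshev's and Hoeffding's inequalities and a union bound, all the errors are $O(\sqrt{d/n})$ with probability $1-o(1)$. The pair with the largest estimate therefore satisfies $|\<z,\theta\>|^k\ge(1-\eta)^k-O(\sqrt{d/n})$. It remains to take $\eta$ small and $n/d$ large.
\end{proof}

\begin{proof}[Proof of the reduction in Remark \ref{rmk:match}]
Suppose that $\E_\PP\<\hat\theta,\theta\>^2\ge\gamma_0$. On $n'=\lceil d^{2/3}\rceil$ fresh observations, compute
\[
Y=\frac{K'}{n'}\sum_{i\ne i'}\one\{y_i=y_{i'}\}\,h_k(\<a_i,\hat\theta\>)\,h_k(\<a_{i'},\hat\theta\>).
\]
Under $\QQ$, $Y$ has mean zero and variance at most $2K'\le2d$. Under $\PP$, given $(\theta,\sigma,\hat\theta)$, its mean is $(n'-1)\lambda^2\<\hat\theta,\theta\>^{2k}$. The likelihood ratio of one observation is at most two, so the variance formula for U-statistics bounds the conditional variance by $O(K'+n')=O(d)$. Finally, $\<\hat\theta,\theta\>^2\ge\gamma_0/2$ with probability at least $\gamma_0/2$. Rejecting $\QQ$ when $Y>d^{3/5}$ thus gives size $o(1)$ and power at least $\gamma_0/2-o(1)$.
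\end{proof}

\end{document}
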